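# From Worst-Case Privacy to Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is differential privacy just one reasonable measure of privacy loss among many? For datasets with finitely many individuals and types, I add three ordinal axioms to the worst-case framework of Liu (2026). Repeating two releases equally often preserves their ranking. Separate releases about different individuals cost as much as the worst of them. Neither the labels of an individual's types nor the choice of a yes/no question about one individual affects the loss. Subject to lower-semicontinuity and nondegeneracy, a worst-case privacy measure satisfies these axioms if and only if it ranks releases exactly as pure differential privacy does. No axiom refers to likelihood ratios or neighboring datasets. If the first axiom is replaced by subadditivity and randomized response is charged its usual parameter, the measure is at least differential privacy and exceeds it by at most a logarithmic term. For binary types, this term is sharp up to a constant. I also characterize, on any finite state space, the continuous worst-case privacy measures that satisfy the first axiom.

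**Keywords:** Differential Privacy, Uniform Protection, Composition, Prediction Privacy

## 1. Introduction

An agency that publishes statistics from confidential records must decide how much privacy each publication costs. The leading answer is differential privacy (DP; Dwork, McSherry, Nissim, and Smith, 2006). It compares the output distributions under any two datasets that differ in one record and reports the largest log-likelihood ratio. The definition thus guards against an adversary who already knows every record but one, a feature often criticized as unrealistic. Is this feature a modeling choice, or does it follow from more basic principles? In this paper, I derive it, and the rest of the definition, from axioms that mention neither adversaries nor pairs of datasets.

My starting point is Liu's (2026) principle of uniform protection: using an unacceptable release only occasionally does not make it acceptable. Liu shows that this principle, together with monotonicity in informativeness, leads to *worst-case privacy* measures, which judge a release by its most revealing signal. The class is large. It contains DP, and it also contains Prediction Privacy, which limits what an adversary with a given prior can learn about each individual. Liu obtains DP from within the class by assuming an adversary who knows all the other records.

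To see what else might distinguish these measures, consider three individuals with independent, equally likely binary types. An agency tosses a public coin and announces the parity of either $\theta_1+\theta_2$ or $\theta_1+\theta_2+\theta_3$. Neither announcement says anything about any one person, so Prediction Privacy treats the procedure like silence. Yet if it is run twice, then with probability one half it reveals $\theta_3$. An agency that publishes regularly cannot rely on such a ranking.

I therefore require *Repetition Consistency*: one release is at least as private as another exactly when $k$ runs of the first are at least as private as $k$ runs of the second. I also require *Parallel Composition* and *Neutrality*. The former says that surveying several individuals separately is as invasive as the worst of the surveys. The latter says that labels are irrelevant and that all yes/no questions about one individual are equally sensitive. The benchmark prediction privacy measure under a uniform prior satisfies both, so these two axioms do not presuppose a well-informed adversary.

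Theorem 1 shows that a lower-semicontinuous, nondegenerate worst-case privacy measure satisfies the three axioms if and only if it is a strictly increasing, left-continuous transformation of DP. The axioms thus determine which datasets are compared, how they are compared, and how the comparisons are aggregated.

Practitioners more often impose a cardinal rule, *Sequential Composition*: the loss of two releases is at most the sum of their losses. Theorem 2 shows that with this rule in place of Repetition Consistency, the long-run loss per release is still proportional to DP, provided randomized response has finite loss. If randomized response is charged its usual parameter, the measure is within an additive $\log(4N)$ of DP for $N$ individuals with binary types. Proposition 1 shows that a gap of $\log(N/2)$ can occur.

Two further results separate the roles of composition and uniform protection. Theorem 3 fixes one full-support product prior. Among sequentially composable measures that bound inference under this prior and are exact for separate surveys, DP is the smallest. The same holds for Rényi DP of every order above one. Theorem 4 drops the population structure and shows that, for continuous worst-case measures, Repetition Consistency alone implies a composable scale that is unique up to its unit.

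### Related Literature

Most axiomatic work on DP takes the comparison of two datasets as given. Kifer and Lin (2012) and Su (2024) ask how the two output distributions should be compared. Gilboa-Freedman and Smorodinsky (2020) characterize DP with two states, and Liu (2026) observes that their main axioms do not single it out when there are more. Other work obtains DP from a chosen class of adversaries: those holding any product prior (Kifer and Machanavajjhala, 2014), those with priors on two neighboring datasets (Bon, Bailie, Rousseau, and Robert, 2026), or those who know the other records (Liu, 2026, Proposition 5).

The closest paper is Blanc, Pires, and Pitassi (2025), who also seek to justify the comparison of neighbors. They show that any measure satisfying four axioms, including a strong composition rule, is equivalent to *approximate* DP for statistical tasks, up to polynomial factors in sample size. Pure DP violates their axioms, and they leave open the problem of finding axioms for it. Theorem 1 provides such axioms, and it identifies the ranking exactly, with no change of algorithm or sample size. The axioms are different in kind. In particular, I allow each individual's types to be permuted separately, whereas they apply a common, possibly noninvertible, map to all records. To my knowledge, Theorem 1 is the first exact characterization of DP for many individuals that does not build in neighboring datasets through its axioms or its adversaries.

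Bai, He, Gu, Kifer, and Maeng (2026) show that prior-based privacy can collapse under repetition, with examples like the one above. They derive necessary conditions for composition involving geometric means of likelihoods. Theorem 3 identifies the smallest composable measure under a calibration condition. The geometric-mean terms in Theorem 4 also appear as the tropical divergences of Farooq, Fritz, Haapasalo, and Tomamichel (2024), who build on Mu, Pomatto, Strack, and Tamuz (2021). Bordoli and Iijima (2025) represent information costs through Rényi divergences using cardinal axioms. What Theorem 4 adds is an ordinal derivation.

Finally, my proofs use the cone spanned by permissible likelihood vectors. This object is due to Lin and Kifer (2012), who compute it for randomized response and identify the special role of parity.

**Organization of the Paper.** Section 2 characterizes DP. Section 3 studies Sequential Composition. Section 4 considers general state spaces, and Section 5 concludes. Proofs are in the appendices.

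## 2. Differential Privacy from Axioms

There are $N\ge2$ individuals. Individual $n$ has a type in a finite set $T_n$ with $|T_n|\ge2$, and a dataset is a profile $\theta\in\Theta:=T_1\times\dots\times T_N$. An *information structure* $x$ gives a distribution $x(\cdot|\theta)$ over finitely many signals for each dataset. Let $S_x$ be the set of signals that it can send, and let $x^s:=(x(s|\theta))_{\theta\in\Theta}$ be the *likelihood vector* of $s\in S_x$. A *privacy measure* $L$ assigns to each structure a loss in $[0,\infty]$.

The structure $x\otimes y$ runs $x$ and $y$ independently on the same dataset and reports both signals. I write $x^{\otimes k}$ for $k$ independent runs of $x$. A structure is *local* if it has the form $x_1\otimes\dots\otimes x_N$, where each $x_n$ depends only on $\theta_n$.

Write $\theta\mathcal N\theta'$ if the two datasets differ in exactly one coordinate. The DP measure is

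$$L_{DP}(x):=\inf\{\varepsilon\ge0:\ x(s|\theta)\le e^{\varepsilon}x(s|\theta')\ \text{ for all } s \text{ and all } \theta\mathcal N\theta'\},$$

with $\inf\emptyset=\infty$.

### 2.1. The Axioms

**Definition 1** (Liu, 2026)**.** $L$ is a *worst-case privacy measure* if it is zero on uninformative structures and satisfies the following two conditions.

- *Blackwell Monotonicity:* $L(y)\le L(x)$ whenever $y$ is a garbling of $x$.
- *Worst-Case Protection:* a structure that runs $x$ with probability $\lambda\in(0,1)$, runs $y$ otherwise, and discloses which was run has loss $\max\{L(x),L(y)\}$.

I call the structure in the second condition a *mixture* of $x$ and $y$. My first axiom concerns repeated use.

**Axiom 1** (Repetition Consistency)**.** *For all $x,y$ and all integers $k\ge1$,*
$$L(x)\le L(y)\iff L(x^{\otimes k})\le L(y^{\otimes k}).$$

A regulator who prefers one survey design to another need not revisit that judgment on learning how often the survey will be run. The axiom does not say how fast losses accumulate.

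Worst-Case Protection does not require equal protection of the individuals within a dataset. The next two axioms address this.

**Axiom 2** (Parallel Composition)**.** *If each $x_n$ depends only on $\theta_n$, then*
$$L(x_1\otimes\dots\otimes x_N)=\max_n L(x_n).$$

A survey that is acceptable for each respondent remains acceptable when all are surveyed. The name follows McSherry (2009). Only local structures are restricted, so the axiom is silent about statistics that pool several records.

A *question* is a pair $(n,A)$, where $A$ is a nonempty proper subset of $T_n$. Given signal distributions $P_0$ and $P_1$, a *noisy answer* to the question draws its signal from $P_1$ if $\theta_n\in A$ and from $P_0$ otherwise.

**Axiom 3** (Neutrality)**.**

*(a) For any permutations $\sigma_n$ of $T_n$, the structure $\theta\mapsto x(\cdot|\sigma_1\theta_1,\dots,\sigma_N\theta_N)$ has the same loss as $x$.*

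*(b) The loss of a noisy answer depends only on $(P_0,P_1)$, and not on the question.*

The simplest noisy answer is *randomized response* $r_a$, for $a\in[0,\infty)$. It reports the true answer with probability $e^a/(1+e^a)$ and the false answer otherwise. Under Neutrality, its loss is a function

$$g(a):=L(r_a)$$

that does not depend on the question.

Finally, I use two regularity conditions. A measure is *nondegenerate* if the randomized responses with $a>0$ do not all have the same loss. It is *lower-semicontinuous* if $L(x)\le\liminf_j L(x_j)$ whenever $x_j\to x$ entrywise on a fixed finite set of signals.

### 2.2. Characterization of Differential Privacy

**Theorem 1.** *A worst-case privacy measure $L$ is nondegenerate, is lower-semicontinuous, and satisfies Axioms 1–3 if and only if*

$$L(x)=\varphi\big(L_{DP}(x)\big)\quad\text{for all }x,$$

*where $\varphi:[0,\infty]\to[0,\infty]$ is strictly increasing and left-continuous with $\varphi(0)=0$.*

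*Without lower-semicontinuity, the other conditions still imply that $L(x)<L(y)$ whenever $L_{DP}(x)<L_{DP}(y)$.*

Every standard $L\le\delta$ built from such a measure is therefore a DP standard. Since the axioms are ordinal, no sharper identification of $\varphi$ is possible. If one also asks that $L(x^{\otimes k})=kL(x)$, then $\varphi(k\varepsilon)=k\varphi(\varepsilon)$, and $L$ is a positive multiple of $L_{DP}$.

**Proof Idea of Theorem 1.** The proof compares an arbitrary structure $x$, with $L_{DP}(x)=\varepsilon$, to randomized response. Let

$$C:=\log\Big(2\sum_{n=1}^N|T_n|\Big).$$

For the upper bound, I show that $x$ can be simulated exactly from individual randomized responses with parameter $\varepsilon+C$, provided the simulator may abort with a probability that does not depend on the data. That probability may be close to one, but Worst-Case Protection makes this irrelevant. Hence $L(x)\le g(\varepsilon+C)$. Applying the bound to $x^{\otimes k}$ spreads the overhead $C$ across $k$ runs, and Repetition Consistency removes it.

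For the lower bound, suppose $x$ has a large likelihood ratio for individual $n$, but only at one profile of the others' types. Combine many runs of $x$ with many randomized responses from everyone. By Parallel Composition, surveying everyone costs no more than surveying $n$ alone. Some signal then pins down the others' types at the relevant profile. Its evidence about $n$ is that of the surveys *plus* that of $x$, up to a bounded error, so $x$ must be charged for this evidence. The adversary's knowledge of the other records comes from releases that the measure itself permits.

### 2.3. The Role of Each Condition

Table 1 shows that the substantive conditions of Theorem 1 cannot be dropped. Each measure in it satisfies all the other conditions. Prediction Privacy and Rényi DP are defined in Subsection 3.2.

**Table 1:** Measures that fail one condition, with binary types

| Condition dropped | Measure | Departure from DP |
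|---|---|---|
| Repetition Consistency | Benchmark prediction privacy, uniform prior | Revealing the parity of all types is free |
| Parallel Composition | Largest log-likelihood ratio across all pairs of datasets | Surveying two people costs more than surveying one |
| Neutrality (a) | $L_{DP}$ with the others' types fixed at a reference profile | Revealing whether all types differ from the reference is free |
| Neutrality (b) | $L_{DP}$ with individual 1's log ratios doubled | The same survey costs more for individual 1 |
| Worst-Case Protection | Rényi DP of order 2 | Running $r_a$ half the time lowers its loss |
| Nondegeneracy | Loss 1 for every informative structure | All informative structures are tied |

## 3. Sequential Composition

Privacy budgets are usually administered by adding up the losses of successive releases. This practice is justified by the following property.

**Axiom 4** (Sequential Composition)**.** *For all $x,y$, $L(x\otimes y)\le L(x)+L(y)$.*

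This section assumes neither lower-semicontinuity nor, unless stated, Repetition Consistency.

### 3.1. Bounds without Repetition Consistency

**Theorem 2.** *Let $L$ be a worst-case privacy measure that satisfies Axioms 2–4, and suppose $g$ is finite. Then $c:=\lim_{a\to\infty}g(a)/a$ exists, and every $x$ with $L_{DP}(x)<\infty$ satisfies*

$$c\,L_{DP}(x)\le L(x)\le g\big(L_{DP}(x)+C\big),\qquad \lim_{k\to\infty}\frac{L(x^{\otimes k})}{k}=c\,L_{DP}(x).$$

*If $c>0$, then $L(x)=\infty$ whenever $L_{DP}(x)=\infty$. In particular, if $g(a)=a$ for all $a$, then*

$$L_{DP}\le L\le L_{DP}+C.$$

The constant $c$ can be zero, as it is for $\sqrt{L_{DP}}$. When it is positive, the price of randomized response determines the long-run price of every release. With $g(a)=a$, no such measure can offer a discount on DP for any structure, however many records that structure pools.

For binary types, $C=\log(4N)$. This overhead is the best possible up to an additive constant.

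**Proposition 1.** *Suppose all types are binary. There is a worst-case privacy measure that satisfies Axioms 2–4, has $g(a)=a$, and has the following property. For every $\varepsilon\ge\log4$, some structure $x$ with $L_{DP}(x)=\varepsilon$ has $L(x)\ge\varepsilon+\log(N/2)$.*

The measure charges a structure for the least invasive local surveys that can simulate it when aborting is allowed. The structure is a noisy report of the parity of all types.

### 3.2. From Secrecy to Control

Liu (2026) contrasts privacy as *secrecy*, which limits inference about an individual under a prior, with privacy as *control*, which limits inference given everyone else's data. I now show that accounting for secrecy across releases requires control.

Fix a full-support product prior $\mu_0$ and an order $\alpha\in(1,\infty]$. Let

$$D_\alpha(P\|Q):=\frac1{\alpha-1}\log\sum_sP(s)^\alpha Q(s)^{1-\alpha}$$

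be the Rényi divergence, with $D_\infty(P\|Q):=\max_s\log(P(s)/Q(s))$. Let $\bar x_n(\cdot|t):=\sum_{\theta_{-n}}\mu_0(\theta_{-n})\,x(\cdot|t,\theta_{-n})$ be the signal distribution given only that $\theta_n=t$. Define

$$B_\alpha(x):=\max_{n,\,t,t'\in T_n}D_\alpha\big(\bar x_n(\cdot|t)\,\|\,\bar x_n(\cdot|t')\big),\qquad R_\alpha(x):=\max_{\theta\mathcal N\theta'}D_\alpha\big(x(\cdot|\theta)\,\|\,x(\cdot|\theta')\big).$$

Then $B_\infty$ is Liu's benchmark prediction privacy, $R_\infty=L_{DP}$, and $R_\alpha$ is Rényi DP (Mironov, 2017).

**Definition 2.** A privacy measure $L$ is an *$\alpha$-accountant* if it satisfies Sequential Composition, $L\ge B_\alpha$, and $L=B_\alpha$ on local structures.

An accountant never understates what is learned about an individual, and it does not overcharge for separate surveys. It need not be neutral or worst-case.

**Theorem 3.** *Fix a full-support product prior and $\alpha\in(1,\infty]$.*

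1. *$R_\alpha$ is an $\alpha$-accountant, and every $\alpha$-accountant satisfies $L\ge R_\alpha$.*
2. *If an $\infty$-accountant $L$ is a worst-case privacy measure, then $L\le L_{DP}+C$. If it also satisfies Repetition Consistency, then $L=L_{DP}$.*
3. *If $\alpha<\infty$, there is a Blackwell monotone $\alpha$-accountant that satisfies Axioms 1–3 and has $\sup_x L(x)/R_\alpha(x)\ge N/\alpha$, where $x$ ranges over structures with $0<R_\alpha(x)<\infty$.*

The prior disappears from the conclusion of Part 1. Composition makes protection against the well-informed adversary *necessary* at every order above one. Parts 2 and 3 show that uniform protection is what makes comparisons between neighbors *sufficient*.

## 4. Further Discussion of Repetition Consistency

Liu (2026) asks what would pin down a cardinal scale for worst-case measures. Repetition Consistency does so even without a population structure. In this section, $\Theta$ is an arbitrary finite set.

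Call $L$ *continuous* if it is lower-semicontinuous and, on each fixed finite set of signals, continuous at every structure whose entries are all positive. For $\theta\in\Theta$, $\pi\in\Delta(\Theta)$, and $\nu\in\mathbb R_+^\Theta$, let

$$m_{\theta,\pi}(\nu):=\inf\Big\{a\ge0:\ \nu(\theta)\le e^a\prod_{\theta'}\nu(\theta')^{\pi(\theta')}\Big\},$$

with $0^0=1$. This index compares the likelihood of one state with a geometric mean of the likelihoods of alternatives.

**Theorem 4.** *Let $\Theta$ be finite, and let $L\not\equiv0$ be a worst-case privacy measure. Then $L$ is continuous and satisfies Repetition Consistency if and only if $L=\varphi\circ\Lambda$, where*

$$\Lambda(x)=\max_{s\in S_x}\ \sup_{(\theta,\pi,c)\in\mathcal A}c\,m_{\theta,\pi}(x^s)$$

*for some nonempty $\mathcal A\subset\Theta\times\Delta(\Theta)\times(0,\bar c\,]$ with $\bar c<\infty$, and $\varphi:[0,\infty]\to[0,\infty]$ is continuous and strictly increasing with $\varphi(0)=0$.*

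*The scale $\Lambda$ is unique up to a positive factor. It satisfies Sequential Composition and $\Lambda(x^{\otimes k})=k\Lambda(x)$.*

An ordinal axiom thus delivers a composition theorem.[^1] DP is the case in which $c=1$ and $\pi$ ranges over the point masses on the neighbors of $\theta$. By Theorem 1, Parallel Composition and Neutrality select this scale from the whole family.

[^1]: Bai et al. (2026, Theorem 5) state that nonredundant families of geometric-mean constraints are invariant to post-processing only when they are pairwise. For garbling as defined here, every such constraint is preserved, because the geometric mean is concave and homogeneous. I do not use their statement.

## 5. Concluding Remarks

Within the class of lower-semicontinuous, nondegenerate worst-case measures, DP is the only ranking that is stable under repetition, composes in parallel, and is neutral. An objection to its well-informed adversary is therefore an objection to one of these conditions, and Table 1 gives an example of what relaxing each allows. I close with two limitations.

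**Unequal Sensitivity.** Neutrality rules out treating some attributes as more sensitive than others. Theorem 4 allows such distinctions, but I have not characterized which of its measures satisfy Parallel Composition in the absence of Neutrality.

**Beyond the Worst Case.** Theorem 3 identifies Rényi DP only as the smallest member of a class. An exact characterization of it, or of approximate DP, would need a principle to take the place of uniform protection.

# Appendices

## A. Proofs of Section 2

Products and powers of vectors in $\mathbb R^\Theta$ are taken pointwise, and $\mathbf 1$ is the vector of ones. Let $H(\theta,\xi)$ be the number of coordinates in which two datasets differ, and put $\kappa_\xi(\theta):=e^{-H(\theta,\xi)}$. For strictly positive $\nu$, let

$$\ell(\nu):=\max_{\theta\mathcal N\theta'}\log\frac{\nu(\theta)}{\nu(\theta')}.$$

Changing one coordinate at a time gives $\nu(\theta)\le e^{\ell(\nu)H(\theta,\xi)}\nu(\xi)$. If $L_{DP}(x)<\infty$, then every $x^s$ is strictly positive and $L_{DP}(x)=\max_s\ell(x^s)$. For all $x$, we have $L_{DP}(x^{\otimes k})=kL_{DP}(x)$.

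For $\eta\in(0,1)$, let $x_\eta$ be the garbling of $x$ that replaces the signal, with probability $\eta$, by a uniform draw from $S_x$. Its likelihood vectors are $(1-\eta)x^s+(\eta/|S_x|)\mathbf 1$. Hence $L_{DP}(x_\eta)$ is finite and tends to $L_{DP}(x)$ as $\eta\to0$. It is strictly below $L_{DP}(x)$ if $x$ is informative.

### A.1. Three Lemmas

Fix a worst-case privacy measure $L$. Let $K(\delta)$ be the set of finite nonnegative linear combinations of likelihood vectors of structures with loss at most $\delta$. When $\nu\ge0$ and $\eta\nu\le\mathbf 1$, let $y_{\eta,\nu}$ be the two-signal structure with likelihood vectors $\eta\nu$ and $\mathbf 1-\eta\nu$.

**Lemma A.1** (Permissible Vectors)**.**

1. *$L(y)\le\delta$ if and only if every likelihood vector of $y$ lies in $K(\delta)$.*
2. *If $\nu\in K(\delta)$, then $L(y_{\eta,\nu})\le\delta$ for all small $\eta>0$.*

*Proof.* The "only if" direction of Part 1 holds by definition. For the converse, take a mixture of the finitely many structures used to express the vectors $y^s$. This gives one structure $w$ with $L(w)\le\delta$ and $y^s=\sum_i a_{si}w^i$, where $a_{si}\ge0$.

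Choose $\eta\in(0,1)$ such that $\eta\sum_s a_{si}\le1$ for all $i$. Garble $w$ by turning signal $i$ into $s$ with probability $\eta a_{si}$, and into a new signal with the remaining probability. The new signal has likelihood vector $\mathbf 1-\eta\sum_sy^s=(1-\eta)\mathbf 1$. The garbling is therefore a mixture of $y$ and an uninformative structure. Worst-Case Protection and Blackwell Monotonicity give $L(y)\le L(w)\le\delta$.

For Part 2, write $\nu=\sum_i a_iw^i$ with $L(w)\le\delta$. Then $y_{\eta,\nu}$ is a garbling of $w$ whenever $\eta\max_i a_i\le1$. *Q.E.D.*

The likelihood vectors of $r_a$ span the cone of nonnegative vectors that depend only on the answer and whose two values are within a factor $e^a$ of each other. For a common question, those of $r_a\otimes r_b$ span the corresponding cone for $a+b$, and those of $r_a^{\otimes k}$ span the one for $ka$. Under Neutrality, Lemma A.1 thus shows that $g$ is nondecreasing and

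$$L(r_a\otimes r_b)=g(a+b),\qquad L(r_a^{\otimes k})=g(ka).\tag{1}$$

Let $w_{a,\xi}$ be the local structure that applies $r_a$ to the question $(n,\{\xi_n\})$ for every $n$. Its signal "all yes" has a likelihood vector proportional to $\kappa_\xi^a$. Under Axioms 2 and 3,

$$L(w_{a,\xi})=g(a),\qquad\text{so}\qquad\kappa_\xi^a\in K(g(a)).\tag{2}$$

**Lemma A.2** (Simulation)**.** *If $\nu$ is strictly positive and $\ell(\nu)\le\varepsilon$, then $\nu$ is a nonnegative linear combination of the vectors $\kappa_\xi^{\varepsilon+C}$, $\xi\in\Theta$.*

*Proof.* Put $\rho:=e^{-\varepsilon-C}<1$. Define commuting linear operators by $(J_n\nu)(\theta):=\sum_{t\in T_n}\nu(t,\theta_{-n})$, and note that $J_n^2=|T_n|J_n$. The map $q\mapsto\sum_\xi q(\xi)\kappa_\xi^{\varepsilon+C}$ equals $\prod_n\big((1-\rho)I+\rho J_n\big)$. Its inverse is

$$(1-\rho)^{-N}\prod_n(I-a_nJ_n),\qquad a_n:=\frac{\rho}{1-\rho+\rho|T_n|}\le\rho.$$

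It suffices to show that $\prod_n(I-a_nJ_n)\nu\ge0$.

For any set $E$ of individuals, $\ell(\nu)\le\varepsilon$ implies $\big(\prod_{n\in E}J_n\big)\nu\le\big(\prod_{n\in E}e^\varepsilon|T_n|\big)\nu$. Expand the product, and bound the absolute value of every term with $E\neq\emptyset$ in this way. Since $\rho e^\varepsilon\sum_n|T_n|=1/2$, we obtain

$$\prod_n(I-a_nJ_n)\nu\ \ge\ \Big(2-\prod_n\big(1+\rho e^\varepsilon|T_n|\big)\Big)\nu\ \ge\ (2-e^{1/2})\,\nu\ \ge\ 0.$$

*Q.E.D.*

Under Axioms 2 and 3, Lemmas A.1 and A.2 and (2) give

$$L(x)\le g\big(L_{DP}(x)+C\big)\quad\text{whenever } L_{DP}(x)<\infty.\tag{3}$$

**Lemma A.3** (Localization)**.** *Suppose $L$ satisfies Neutrality. Let $\nu$ be strictly positive with $\ell(\nu)=\varepsilon$, and choose $\xi\mathcal N\xi'$ with $\nu(\xi)=e^\varepsilon\nu(\xi')$. Let $M\ge\varepsilon$ satisfy $M+\varepsilon\ge\log|\Theta|$. If $\nu\kappa_\xi^M\in K(\delta)$, then*

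$$g\big(M+\varepsilon-\log|\Theta|\big)\le\delta.$$

*Proof.* Let $n$ be the coordinate in which $\xi$ and $\xi'$ differ, and put $t':=\xi'_n$ and $u:=\nu\kappa_\xi^M$. If $\theta_n=t'$, then $H(\theta,\xi)=H(\theta,\xi')+1$. Since $M\ge\varepsilon$,

$$u(\theta)\le\nu(\xi')\,e^{\varepsilon H(\theta,\xi')}\,e^{-M(H(\theta,\xi')+1)}\le e^{-M}\nu(\xi').$$

By Neutrality (a), the convex cone $K(\delta)$ is invariant under permutations of each individual's types. Average $u$ over all profiles $(\sigma_1,\dots,\sigma_N)$ with $\sigma_n t'=t'$. This group has two orbits on $\Theta$, namely $\{\theta_n=t'\}$ and $\{\theta_n\ne t'\}$, so the average is constant on each. On the first, it is at most $e^{-M}\nu(\xi')$. On the second, it is at least $u(\xi)/|\Theta|=e^\varepsilon\nu(\xi')/|\Theta|$. After rescaling,

$$v:=e^{b\,\mathbb 1\{\theta_n\ne t'\}}\in K(\delta)\quad\text{for some } b\ge M+\varepsilon-\log|\Theta|.$$

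By Lemma A.1, $L(y_{\eta,v})\le\delta$ for small $\eta$. This structure is a noisy answer to the question $(n,T_n\setminus\{t'\})$. By Neutrality (b), the same noisy answer to $(n,\{t'\})$ also has loss at most $\delta$. Hence $e^{b\,\mathbb 1\{\theta_n=t'\}}\in K(\delta)$.

Both likelihood vectors of $r_b$ now lie in $K(\delta)$, so $g(b)\le\delta$. The claim follows because $g$ is nondecreasing. *Q.E.D.*

### A.2. Proof of Theorem 1

*"If" direction.* The inequalities defining $L_{DP}(x)\le\varepsilon$ are closed and linear in each likelihood vector. Hence $L_{DP}$ is a lower-semicontinuous worst-case privacy measure.

Repetition Consistency follows from $L_{DP}(x^{\otimes k})=kL_{DP}(x)$. Changing one type affects only one factor of a local structure, which gives Parallel Composition. Permutations of types preserve $\mathcal N$, and the DP loss of a noisy answer is the largest log ratio between $P_0$ and $P_1$ in either direction. This gives Neutrality. Finally, $L_{DP}(r_a)=a$, which gives nondegeneracy. All these properties are preserved by a strictly increasing, left-continuous $\varphi$ with $\varphi(0)=0$.

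*"Only if" direction.* Lower-semicontinuity is used only in Step 4.

**(Step 1: $g$ is strictly increasing.)** By (1) and Axiom 1, $g(a)\le g(b)$ if and only if $g(ka)\le g(kb)$. The same equivalence therefore holds with any positive rational $q$ in place of $k$.

Suppose $g(a)=g(b)$ for some $0<a<b$. Then $g$ is constant on $[qa,qb]$ for every positive rational $q$. The interiors of these intervals cover $(0,\infty)$, so $g$ is constant there, contradicting nondegeneracy. Being nondecreasing, $g$ is thus strictly increasing on $[0,\infty)$.

**(Step 2: If $L_{DP}(x)<a<\infty$, then $L(x)\le g(a)$.)** For large $k$, we have $kL_{DP}(x)+C\le ka$. By (3) and (1),

$$L(x^{\otimes k})\le g(ka)=L(r_a^{\otimes k}).$$

Axiom 1 gives $L(x)\le L(r_a)=g(a)$.

**(Step 3: If $0<a<L_{DP}(x)$, then $L(x)>g(a)$.)** Suppose instead that $L(x)\le g(a)$. Replacing $x$ by $x_\eta$ if necessary, we may assume $a<\varepsilon:=L_{DP}(x)<\infty$. Choose a likelihood vector $\nu$ of $x$ and neighbors $\xi,\xi'$ with $\nu(\xi)=e^\varepsilon\nu(\xi')$.

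Let $w$ be a mixture of $x$ and $w_{a,\xi}$. By (2) and Worst-Case Protection, $L(w)\le L(r_a)$. Axiom 1 and (1) then give $L(w^{\otimes k})\le g(ka)$ for every $k$.

Fix an integer $m\ge\varepsilon/a$, and take $k=j(m+1)$. The structure $w^{\otimes k}$ has a likelihood vector proportional to $\nu^j\kappa_\xi^{jma}$. Apply Lemma A.3 to $\nu^j$, for which $\ell(\nu^j)=j\varepsilon$, with $M=jma$. For all large $j$,

$$g\big(jma+j\varepsilon-\log|\Theta|\big)\le g(jma+ja).$$

Since $\varepsilon>a$, the left argument exceeds the right one for large $j$. This contradicts Step 1.

If $L_{DP}(x)<L_{DP}(y)$, choosing $a$ strictly between them now gives $L(x)\le g(a)<L(y)$. This proves the last statement of the theorem.

**(Step 4: The representation.)** Put $\varphi(0):=0$ and $\varphi(\varepsilon):=\sup_{a<\varepsilon}g(a)$ for $\varepsilon\in(0,\infty]$. This function is left-continuous, and it is strictly increasing by Step 1.

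If $L_{DP}(x)=0$, then $x$ is uninformative and $L(x)=0$. Otherwise, Step 3 gives $L(x)\ge\varphi(L_{DP}(x))$. Since $L_{DP}(x_\eta)<L_{DP}(x)$, Step 2 gives $L(x_\eta)\le\varphi(L_{DP}(x))$ for every $\eta$. Letting $\eta\to0$, lower-semicontinuity yields $L(x)\le\varphi(L_{DP}(x))$. *Q.E.D.*

## B. Proofs of Section 3

*Proof of Theorem 2.* The upper bound is (3). By (1) and Axiom 4, $g$ is subadditive. It is also finite and nondecreasing, so Fekete's lemma shows that $c$ exists and is finite.

Let $0<\varepsilon:=L_{DP}(x)<\infty$, and choose $\nu$ and $\xi$ as in Step 3 above. By (2) and Axiom 4, the structure $x^{\otimes k}\otimes w_{k\varepsilon,\xi}$ has loss at most $kL(x)+g(k\varepsilon)$. It has a likelihood vector proportional to $\nu^k\kappa_\xi^{k\varepsilon}$. For large $k$, Lemma A.3 gives

$$g\big(2k\varepsilon-\log|\Theta|\big)\le kL(x)+g(k\varepsilon).$$

Dividing by $k$ and taking limits, we get $2c\varepsilon\le L(x)+c\varepsilon$. This is the lower bound, which is trivial when $\varepsilon=0$.

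Applying both bounds to $x^{\otimes k}$ gives $ck\varepsilon\le L(x^{\otimes k})\le g(k\varepsilon+C)$, and hence the limit. If $L_{DP}(x)=\infty$ and $c>0$, then $L(x)\ge L(x_\eta)\ge cL_{DP}(x_\eta)\to\infty$. *Q.E.D.*

*Proof of Proposition 1.* Let $Q(a)$ be the convex cone generated by the products $\prod_n\nu_n(\theta_n)$ in which each $\nu_n$ is positive with $\max\nu_n\le e^a\min\nu_n$. Define

$$L(x):=\inf\{a\ge0:\ x^s\in Q(a)\text{ for all }s\in S_x\}.$$

The cones are nested and contain the nonnegative constants, so $L$ is a worst-case privacy measure. They are invariant under permutations of types, which gives Neutrality (a). The product of a vector in $Q(a)$ and one in $Q(b)$ lies in $Q(a+b)$, which gives Axiom 4.

Every nonzero vector in $Q(a)$ has $\ell\le a$, so $L\ge L_{DP}$. Equality holds on local structures, whose likelihood vectors are themselves products. This gives Axiom 2, Neutrality (b), and $g(a)=a$.

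Identify each $T_n$ with $\{-1,1\}$. Let $x$ have the two likelihood vectors

$$\tfrac12\Big(1\pm\tanh(\varepsilon/2)\prod_n\theta_n\Big),$$

so that $L_{DP}(x)=\varepsilon$. Scaled to have mean one, each generator of $Q(a)$ has the form $\prod_n(1+b_n\theta_n)$ with $|b_n|\le\tanh(a/2)$. If $L(x)<a$, then $1+\tanh(\varepsilon/2)\prod_n\theta_n$ is a convex combination of these generators. Comparing coefficients on $\prod_n\theta_n$ gives

$$e^{-2/(e^\varepsilon-1)}\le\tanh(\varepsilon/2)\le\tanh(a/2)^N\le e^{-2N/(e^a+1)}.$$

Thus $e^a\ge N(e^\varepsilon-1)-1$, which is at least $Ne^\varepsilon/2$ when $e^\varepsilon\ge4$. *Q.E.D.*

*Proof of Theorem 3.* I use the following properties of $D_\alpha$ for $\alpha\in[1,\infty]$, where $D_1$ is the Kullback–Leibler divergence (van Erven and Harremoës, 2014). It is additive over independent products, nondecreasing in $\alpha$, nonincreasing under garbling, and jointly quasi-convex.

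**(Part 1)** Additivity gives Sequential Composition for $R_\alpha$. Since $\mu_0$ is a product prior, quasi-convexity gives $B_\alpha\le R_\alpha$. For a local structure, the signals of individuals other than $n$ are independent of $n$'s type and signal, so $B_\alpha=R_\alpha$. Hence $R_\alpha$ is an accountant.

Now let $L$ be any accountant. Let $v_M$ be the local structure that reports a profile $\zeta\in\Theta$ with probability $p_M\kappa_\zeta^M(\theta)$, where

$$p_M:=\prod_n\big(1+(|T_n|-1)e^{-M}\big)^{-1}.$$

Then $p_M\to1$ as $M\to\infty$, and $L(v_M)=B_\alpha(v_M)\le M$. For $y:=x^{\otimes k}\otimes v_M$, it follows that

$$B_\alpha(y)\le L(y)\le kL(x)+M.\tag{4}$$

Fix neighbors $\xi,\xi'$ that differ in coordinate $n$, and put $\omega:=\mu_0(\xi_{-n})>0$. For every signal $s$ of $x^{\otimes k}$, as $M\to\infty$,

$$\bar y_n\big((s,\xi)\,|\,\xi_n\big)\to\omega\,x^{\otimes k}(s|\xi),\qquad e^M\,\bar y_n\big((s,\xi)\,|\,\xi'_n\big)\to\omega\,x^{\otimes k}(s|\xi').$$

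Indeed, each profile $\theta_{-n}\ne\xi_{-n}$ carries an additional factor of at most $e^{-M}$.

If $\alpha<\infty$, keep only the signals $(s,\xi)$ with $x^{\otimes k}(s|\xi)>0$ in the sum defining $D_\alpha$. This gives

$$\liminf_{M\to\infty}\big(B_\alpha(y)-M\big)\ \ge\ kD_\alpha\big(x(\cdot|\xi)\,\|\,x(\cdot|\xi')\big)+\frac{\log\omega}{\alpha-1},$$

also when the right side is infinite. If $\alpha=\infty$, taking ratios of the two limits gives the same inequality without the last term. Combine it with (4), divide by $k$, and let $k\to\infty$. Since the neighbors were arbitrary, $L(x)\ge R_\alpha(x)$.

**(Part 2)** The structure $w_{a,\xi}$ is local, so its loss is $a$ and $\kappa_\xi^a\in K(a)$. Lemmas A.1 and A.2 give $L\le L_{DP}+C$.

Suppose Axiom 1 holds and $L_{DP}(x)<a<\infty$. For large $k$,

$$L(x^{\otimes k})\le kL_{DP}(x)+C\le ka=L(r_a^{\otimes k}),$$

so $L(x)\le L(r_a)=a$. Thus $L\le L_{DP}$, and Part 1 gives equality.

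**(Part 3)** Let $L:=\max\{R_\alpha,G\}$, where

$$G(x):=\max_{\theta\ne\theta'}\frac{D_1\big(x(\cdot|\theta)\,\|\,x(\cdot|\theta')\big)}{H(\theta,\theta')}.$$

This measure satisfies Blackwell Monotonicity, Axiom 4, Neutrality (a), and $L(x^{\otimes k})=kL(x)$. On a local structure, the numerator of $G$ is a sum of $H(\theta,\theta')$ terms, each at most $R_\alpha(x)$. Hence $L=R_\alpha$ on local structures. It follows that $L$ is an accountant and satisfies Axioms 1–3.

Fix $\xi\in\Theta$, and let $x$ send signal 1 with probability $\frac12+\eta H(\theta,\xi)$ and signal 0 otherwise. For Bernoulli distributions with parameters $p,q\to\frac12$, a second-order expansion gives $D_\alpha\sim2\alpha(p-q)^2$ for each finite $\alpha\ge1$. As $\eta\to0$, therefore, $R_\alpha(x)\sim2\alpha\eta^2$. Comparing $\xi$ with a dataset at distance $N$ gives $G(x)\ge(1+o(1))\,2N\eta^2$. The ratio of these two expressions tends to $N/\alpha$. *Q.E.D.*

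## C. Proof of Section 4

I use Theorem 1 of Liu (2026). It states that $L$ is a worst-case privacy measure if and only if $L(x)=\max_{s\in S_x}d(x^s)$ for some $d:\mathbb R_+^\Theta\to[0,\infty]$ that is quasi-convex, homogeneous of degree 0, and zero on constant vectors.

*Proof of Theorem 4: "If" direction.* A weighted geometric mean is continuous, concave, and homogeneous of degree 1. Each set $\{m_{\theta,\pi}\le a\}$ is therefore a closed convex cone containing the nonnegative constants. So $m_{\theta,\pi}$ is lower-semicontinuous and quasi-convex.

Because the weights $c$ are bounded, $\sup_{\mathcal A}c\,m_{\theta,\pi}$ is a Lipschitz function of $\log\nu$ on positive vectors. Hence $\varphi\circ\Lambda$ is continuous.

The definition also gives $m_{\theta,\pi}(\nu\nu')\le m_{\theta,\pi}(\nu)+m_{\theta,\pi}(\nu')$ and $m_{\theta,\pi}(\nu^k)=k\,m_{\theta,\pi}(\nu)$. These imply Sequential Composition for $\Lambda$ and $\Lambda(x^{\otimes k})=k\Lambda(x)$, and hence Axiom 1.

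*"Only if" direction.* After an increasing homeomorphism of the range, assume $L\le1$.

**(Step 1: Regularity of $d$.)** For $0\le\nu\le\mathbf 1$ and $\eta\in(0,1)$, let $\hat y_{\eta,\nu}$ have likelihood vectors $(\mathbf 1\pm\eta\nu)/2$. Then $d(\mathbf 1-\eta\nu)\le L(\hat y_{\eta,\nu})$. By continuity, the right side tends to zero as $\eta\to0$, uniformly in $\nu$. Hence

$$L(y_{\eta,\nu})=\max\{d(\nu),\,d(\mathbf 1-\eta\nu)\}\to d(\nu)$$

uniformly. It follows that $d$ is lower-semicontinuous, and continuous at positive vectors.

Put $f(z):=d(e^z)$ for $z\in\mathbb R^\Theta$. This function is continuous, invariant to adding constants, and zero at the origin. It is not identically zero, since $L\not\equiv0$ and every $x$ is the limit of the positive structures $x_\eta$.

**(Step 2: Repetition acts by scaling.)** By Axiom 1, $L(x^{\otimes k})=h_k(L(x))$ for a strictly increasing function $h_k$ on the range of $L$, with $h_k(0)=0$. I claim that

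$$h_k(f(z))=\max_{1\le j\le k}f(jz).\tag{5}$$

Let $\nu\le\mathbf 1$ be proportional to $e^z$. If $f(z)>0$, then $L(y_{\eta,\nu})=f(z)$ for small $\eta$, while

$$L(y_{\eta,\nu}^{\otimes k})=\max_{0\le j\le k}d\big(\nu^j(\mathbf 1-\eta\nu)^{k-j}\big)\to\max_{1\le j\le k}f(jz).$$

If $f(z)=0$, then $L(y_{\eta,\nu})\le L(\hat y_{\eta,\nu})$. For every $j$, Axiom 1 and continuity give $f(jz)\le L(y_{\eta,\nu}^{\otimes j})\le L(\hat y_{\eta,\nu}^{\otimes j})\to0$. This proves (5).

Next, let $\delta>0$ be a value of $f$, and suppose $f(z),f(z')\le\delta$. For small $\eta$, a mixture of $y_{\eta,e^z}$ and $y_{\eta,e^{z'}}$ has loss at most $\delta$. Running it twice shows that

$$f(z+z')\le h_2(\delta).\tag{6}$$

I claim that $h_2(\delta)>\delta$. Otherwise (5) gives $h_2(\delta)=\delta$. By (6), the set $\{f\le\delta\}$ is then closed under addition. It contains a neighborhood of the origin, so it is all of $\mathbb R^\Theta$. Take $z$ with $f(z)=\delta$, and let $t>0$ be minimal with $f(tz)=\delta$. Then $f(tz/2)<\delta$, but (5) gives $h_2(f(tz/2))\ge\delta=h_2(\delta)$. This contradicts strict monotonicity of $h_2$.

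It follows from (5) that $f(2z)=h_2(f(z))$ for every $z$. Then (6) implies $f((z+z')/2)\le\delta$. The closed set $\{f\le\delta\}$ is thus convex and contains the origin. Since this holds for every positive value $\delta$ of the continuous function $f$, the function $f$ is nondecreasing along rays from the origin. So (5) becomes $f(kz)=h_k(f(z))$. Therefore

$$f(z)\le f(z')\iff f(qz)\le f(qz')\tag{7}$$

for all positive rational $q$. By continuity, the forward implication extends to all real $q>0$, and applying it to $1/q$ gives the converse.

**(Step 3: The cardinal scale.)** Fix $z_0$ with $f(z_0)>0$, and put $\varphi(t):=f(tz_0)$ and $\varphi(\infty):=\sup_t\varphi(t)$. This function is continuous and nondecreasing, with $\varphi(0)=0<\varphi(1)$. If it were flat on an interval, (7) would make it constant on $(0,\infty)$. Hence it is strictly increasing.

For any $z$, we have $f(qz)\le f(z_0)$ for small $q>0$, so $f(z)\le\varphi(1/q)$. There is thus a unique finite $p(z)\ge0$ with $f(z)=\varphi(p(z))$. By (7), $p$ is positively homogeneous. The set $\{p\le1\}$ is convex, so $p$ is convex, and hence continuous.

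Quasi-convexity and homogeneity of $d$ give $p\big(\log(e^{tz}+e^{tz'})\big)\le t\max\{p(z),p(z')\}$. Dividing by $t$ and letting $t\to\infty$ yields

$$p(z\vee z')\le\max\{p(z),p(z')\},\tag{8}$$

where $\vee$ is the pointwise maximum.

**(Step 4: The representation.)** A finite convex function is differentiable on a dense set (Rockafellar, 1970, Theorem 25.5). If $\beta$ is the gradient of $p$ at $z$, homogeneity and convexity give $\beta\cdot z=p(z)$ and $\beta\cdot z'\le p(z')$ for all $z'$. These gradients are bounded, so by density $p$ is the supremum of the linear functions that they define. Their coordinates sum to zero, because $p$ is invariant to adding constants.

Suppose a gradient $\beta$ at $z$ has two positive coordinates, $\theta$ and $\theta'$. Let $u$ equal $1/\beta_\theta$ at $\theta$, equal $-1/\beta_{\theta'}$ at $\theta'$, and vanish elsewhere. As $t\downarrow0$,

$$p(z\pm tu)=p(z)+o(t),\qquad p\big((z+tu)\vee(z-tu)\big)=p(z)+2t+o(t).$$

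This contradicts (8). Every nonzero gradient therefore has the form $c(\mathbf e_\theta-\pi)$, where $\mathbf e_\theta$ is a unit coordinate vector, $c>0$, and $\pi\in\Delta(\Theta)$. Let $\mathcal A$ collect these triples. Then $d(\nu)=\varphi\big(\sup_{\mathcal A}c\,m_{\theta,\pi}(\nu)\big)$ for all positive $\nu$.

For any $\nu\ge0$, quasi-convexity and lower-semicontinuity give $d(\nu)=\sup_{\eta>0}d(\nu+\eta\mathbf 1)$. The same identity holds for each $m_{\theta,\pi}$. Interchanging suprema extends the formula to all $\nu$.

**(Step 5: Uniqueness.)** The scale $\Lambda$ just constructed takes every value in $[0,\infty)$ on positive structures, since $\Lambda(y_{\eta,e^z})=p(z)$ for small $\eta$ when $p(z)>0$. Any other scale $\Lambda'$ of the stated form that represents $L$ equals $\psi\circ\Lambda$ for a strictly increasing $\psi$ that is finite on $[0,\infty)$. Both scales are multiplied by $k$ under $k$ repetitions, so $\psi(kt)=k\psi(t)$ for all integers $k\ge1$. An increasing function with this property is linear. *Q.E.D.*
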